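# Sharp Convergence Rates of Sampled-Data Observers for an Infinite-Dimensional Oscillating System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Luenberger observers for an infinite family of undamped oscillators whose scalar output is measured only at multiples of a period $\tau$. The frequencies are uniformly separated and grow like a power of the mode number, and the output coefficients decay like a power. For almost every $\tau$, the spectrum of the error operator contains the whole unit circle, so resolvent criteria for polynomial stability do not apply. We prove that the collocated observer nevertheless converges polynomially for almost every $\tau$, and we construct gains with a larger guaranteed exponent. If the frequencies also obey a two-term asymptotic formula typical of strings and beams, the first exponent is exact and the second is the supremum over all bounded gains. Neither depends on $\tau$. For a beam whose continuous-time observer has decay exponent $1$, the two exponents are $1/4$ and $1/2$.

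**Keywords:** infinite-dimensional control system, sampled-data observer, polynomial decay rate, aliasing, spectral averaging.

**MSC:** 93B53, 93C57, 93C25, 47A55, 11K60.

## 1. Introduction

Zuyev and Kalosha [13, 14] constructed an observer for an infinite family of undamped oscillators with a scalar output. They showed that its error decays polynomially if the frequencies are separated and the output coefficients admit a polynomial lower bound. Their observer reads the output continuously, whereas a digital implementation reads it at the times $0,\tau,2\tau,\dots$. However small $\tau$ is, all but finitely many modes lie above the Nyquist frequency. This paper asks which rate of convergence survives sampling.

In continuous time, decay rates are usually obtained from the growth of the resolvent on the imaginary axis, by the theorem of Borichev and Tomilov [1]. General resolvent estimates for collocated damping are given in [2]. The preservation of exponential stability under fast sampling was studied in [8]. The closest work on polynomial rates is that of Wakaiki [11], who transfers them to sample-and-hold feedback for Riesz-spectral systems with no open-loop eigenvalues on the imaginary axis. Undamped systems are thus excluded.

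For one value of the gain, the sampled collocated observer is the Kaczmarz algorithm for a stationary sequence. Its convergence then follows from the theorem of Kwapień and Mycielski [7], provided that no two modes alias exactly. That theorem gives no rate. The spectral type of the unitary analogue, a system with periodic rank-one kicks, was studied by Combescure [4].

The obstacle to a rate is spectral. For almost every $\tau$, the aliased eigenvalues $e^{\pm i\tau\omega_j}$ are dense in the unit circle [12]. A correction of rank one does not change the essential spectrum. Hence, whatever the gain, the resolvent of the error operator exists at no point of the circle.

We assume that the frequencies are separated, that $\omega_j\asymp j^p$, and that the output coefficients satisfy $c_j^2\asymp j^{-a}$ with $a>1$. For initial errors in the domain of the generator, [14] gives the decay exponent $p/a$ in continuous time. For almost every period, we obtain every exponent below

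$$\min\Big\{\frac p{a+2},\ \frac a{2a+4},\ \frac{a-1}{2a}\Big\}$$

with the collocated gain, and every exponent below $2p/(2p+a+2)$ with a redesigned gain. Under a two-term asymptotic formula for the frequencies, both values are sharp, the second among all bounded gains. In particular, the loss caused by sampling does not disappear as $\tau\to0$. We know of no earlier sharp rates for this problem.

Our main tool is an averaging estimate in the sampling period. Viewed from a high mode, all lower modes rotate in the same direction, so their resolvent extends to a half-plane of complex periods. This plays the role that averaging over the coupling constant plays in the theory of rank-one perturbations [10].

The paper is organized as follows. Section 2 states the results. Section 3 analyzes the characteristic function of the error operator, proves the averaging estimate, and constructs gains with the Riesz basis property. The main results are proved in Section 4, and Section 5 treats a beam. The Appendix proves an arithmetic lemma.

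## 2. Problem statement and main results

As in [14], consider the system

$$\dot Z=AZ+Bu,\qquad y=CZ,\qquad Z=(\phi,\psi)\in H=\ell^2\times\ell^2,$$

where $A(\phi,\psi)=(\Omega\psi,-\Omega\phi)$, $\Omega=\operatorname{diag}(\omega_1,\omega_2,\dots)$, the operator $B$ is bounded, and $CZ=\sum_jc_j\phi_j$ with real $c_j$. We write $X\lesssim Y$ if $X\le KY$ for a constant $K$, and $X\asymp Y$ if also $Y\lesssim X$. The standing assumptions are:

- **(A1)** $\omega_1>0$, $\omega_{j+1}-\omega_j\ge\kappa>0$, and $\omega_j\asymp j^p$ for some $p\ge1$.
- **(A2)** $c_j^2\asymp j^{-a}$ for some $a>1$.

A third assumption is used only for sharpness, and only where stated:

- **(A3)** $p$ is an integer and $\omega_j^{1/p}=\vartheta j+\vartheta_0+O(1/j)$ for some $\vartheta>0$, $\vartheta_0\in\mathbb R$.

The sampled-data observer with gain $F\in H$ follows the model between measurements and is corrected at each of them:

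$$\dot{\tilde Z}=A\tilde Z+Bu,\qquad \tilde Z(n\tau+)=\tilde Z(n\tau-)+F\big(y(n\tau)-C\tilde Z(n\tau-)\big).$$

The error $x_n=Z(n\tau)-\tilde Z(n\tau-)$ satisfies

$$x_{n+1}=T_Fx_n,\qquad T_F=e^{\tau A}(I-FC),$$

and the norm of the error is constant between measurements. The gain of [13, 14] is the collocated one, $F=\gamma C^*$. For $0<\gamma<2/\|C\|^2$, it makes $T_F$ a contraction.

Fix $\rho\ge1$ and put $\|Z\|_\rho^2=\sum_jj^{2\rho}(\phi_j^2+\psi_j^2)$. For $\rho=p$, this norm is equivalent to $\|AZ\|$. The *decay exponent* $\eta(\tau,F)$ is the supremum of the numbers $\eta>0$ for which

$$\|T_F^nx\|\le K(1+n)^{-\eta}\|x\|_\rho\quad\text{for all }x\text{ and all }n\ge0\tag{2.1}$$

holds with some $K$. It is zero if there is no such number.

**Theorem 2.1.** *Assume (A1), (A2) and $\rho\ge1$. For almost every $\tau>0$ and all $\gamma\in(0,2/\|C\|^2)$,*

$$\eta(\tau,\gamma C^*)\ \ge\ \eta_{\rm col}:=\min\Big\{\frac\rho{a+2},\ \frac a{2a+4},\ \frac{a-1}{2a}\Big\}.$$

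*If $a\le2$, or if (A3) holds, the same statement is true with equality.*

**Theorem 2.2.** *Assume (A1), (A2) and $\rho\ge1$, and put*

$$\eta_{\rm opt}:=\frac{2\rho}{2\rho+a+2}.$$

*The following statements hold for almost every $\tau>0$.*

1. *For each $\eta\in(0,\eta_{\rm opt})$ there is a gain $F\in H$ such that (2.1) holds and $T_F$ is similar to a diagonal contraction.*
2. *If (A3) holds, then $\sup_{F\in H}\eta(\tau,F)=\eta_{\rm opt}$. Moreover, no sequence of gains $F_n\in H$ satisfies*
$$\|T_{F_{n-1}}\cdots T_{F_m}x\|\le K(1+n-m)^{-\eta}\|x\|_\rho\quad\text{for all }x\text{ and }n\ge m\ge0\tag{2.2}$$
*with $\eta>\eta_{\rm opt}$.*

The restriction to almost every period cannot be removed.

**Proposition 2.3.** *Assume (A1), (A2) and $\rho\ge1$. The periods $\tau>0$ for which $\eta(\tau,F)=0$ for every $F\in H$ form a dense $G_\delta$ set of Hausdorff dimension zero.*

## 3. Spectral analysis of the error operator

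### 3.1. Complex coordinates and aliased frequencies

We complexify $H$ and identify it with $\ell^2$ through the coordinates $(\phi_j\mp i\psi_j)/\sqrt2$, numbered $2j-1$ and $2j$. Let $(e_k)$ be the standard basis. Up to equivalence, $\|x\|_\rho^2=\sum_k k^{2\rho}|\langle x,e_k\rangle|^2$. Put

$$\nu_{2j-1}=\omega_j,\qquad\nu_{2j}=-\omega_j,\qquad b_{2j-1}=b_{2j}=\frac{c_j}{\sqrt2\,\|C\|}.$$

Then $\|b\|=1$, $b_k^2\asymp k^{-a}$, and $C=\|C\|\langle\cdot,b\rangle$. With $\zeta_k=e^{i\tau\nu_k}$ and $U=\operatorname{diag}(\zeta_k)$, the collocated error operator is

$$T=U(I-g\,bb^*),\qquad g=\gamma\|C\|^2\in(0,2).$$

After decreasing $\kappa$, we have the following ordering property:

$$\text{for each }j,\text{ the numbers }\nu_l-\nu_j\ (l<j)\text{ have the same sign and modulus at least }\kappa.\tag{3.1}$$

Let $\delta_{jk}=|\zeta_j-\zeta_k|$. We regard $\tau$ as a random variable with law $d\tau/(\pi(1+\tau^2))$ on $\mathbb R$, so that $\mathbb E\,e^{i\tau\nu}=e^{-|\nu|}$. For $j\ne k$, the density of $\zeta_j\bar\zeta_k$ on the unit circle $\mathbb T$ is a Poisson kernel with parameter at most $e^{-\kappa}$. Therefore

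$$\mathbb P(\delta_{jk}\le\delta)\lesssim\delta.\tag{3.2}$$

**Lemma 3.1.** *Almost every $\tau$ satisfies*

$$\sum_{j\ne k}\frac1{(jk)^{1+\epsilon}\,\delta_{jk}}<\infty\quad\text{for every }\epsilon>0.\tag{D}$$

*If (A3) holds, then almost every $\tau$ also satisfies*

$$\delta_{1j}=j^{-1+o(1)}\quad\text{along an infinite sequence of indices }j.\tag{R}$$

The proof is given in the Appendix. Assumption (A3) enters only through (R). Until Section 3.5 we consider periods satisfying (D). Constants may depend on such a period, except in bounds on expectations and probabilities.

The series in (D) remains convergent if its terms are raised to a power $\sigma\ge1$. Since $a>1$, it also gives

$$\delta_{jk}\gtrsim(jk)^{-1-\epsilon},\qquad\sum_k\frac{m_k}{k^{1+\epsilon}}<\infty,\quad\text{where }m_k:=1+\sum_{j\ne k}\frac{b_j^2}{\delta_{jk}}.\tag{3.3}$$

### 3.2. The resolvent and the characteristic function

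For a set $S$ of indices, put $b_S=\sum_{j\in S}b_je_j$. For $M\le\infty$, let

$$b^M=b_{\{j\le M\}},\qquad V_M=I-g\,b^M(b^M)^*,\qquad T_M=UV_M,\qquad s_M=1-\tfrac g2\|b^M\|^2.$$

Then $s_M\ge s:=1-g/2>0$, and $T_M\to T$ in norm as $M\to\infty$. The space $\mathbb C^M$ spanned by the first $M$ basis vectors is invariant under $T_M$, and on it

$$\|x\|^2-\|V_Mx\|^2=2gs_M|\langle x,b\rangle|^2.\tag{3.4}$$

For $x\in\mathbb C^M$ and $|z|<1$, define the generating function of the output error,

$$f_x^M(z)=\langle(I-zT_M)^{-1}x,b\rangle=\sum_{n\ge0}\langle T_M^nx,b\rangle z^n,\qquad f_k^M=f^M_{e_k}.$$

Solving the resolvent equation gives

$$f_k^M(z)=\frac{b_k}{(1-z\zeta_k)D_M(z)},\qquad D_M(z)=1+g\sum_{j\le M}b_j^2\frac{z\zeta_j}{1-z\zeta_j},\tag{3.5}$$

where

$$\operatorname{Re}D_M(z)=s_M+\frac g2(1-|z|^2)\sum_{j\le M}\frac{b_j^2}{|1-z\zeta_j|^2}.\tag{3.6}$$

These are the formulas of Clark's model of rank-one perturbations [3].

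Now let $M<\infty$. By (3.4), an eigenvector of $T_M$ in $\mathbb C^M$ with unimodular eigenvalue would be an eigenvector of $U$ orthogonal to $b$. This is impossible, because the $\zeta_k$ are distinct and $b_k\ne0$. Hence $T_M^n\to0$ on $\mathbb C^M$, and $f_x^M$ is holomorphic near the closed disc.

Integrals are taken over $\mathbb T$ with normalized arc length, unless indicated otherwise. Write $d_j(\xi)=|1-\xi\zeta_j|$ for $\xi\in\mathbb T$. Summing (3.4) along an orbit yields

$$\|T_M^nx\|^2=2gs_M\sum_{m\ge n}|\widehat{f_x^M}(m)|^2,\qquad\int|f_x^M|^2=\frac{\|x\|^2}{2gs_M}.\tag{3.7}$$

Since $|D_M|\ge s$ and $D_M\sum_jb_jf_j^M=\|b^M\|^2+(D_M-1)/g$, we also have on $\mathbb T$

$$|f_j^M|\lesssim\frac{|b_j|}{d_j},\qquad\Big|\sum_{j\le M}b_jf_j^M\Big|\lesssim1.\tag{3.8}$$

All constants are independent of $M$. The next lemma replaces the resolvent criterion.

**Lemma 3.2.** *For $M<\infty$, $x\in\mathbb C^M$ and $n\ge1$,*

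$$\|T_M^nx\|^2\lesssim\int|f_x^M|^2\min\Big\{1,\frac1n\sum_{j\le M}|f_j^M|^2\Big\}.$$

*Proof.* We omit the index $M$ from $D$ and $f$. The function $1/D=1-gz\sum_j\zeta_jb_jf_j$ is holomorphic near the closed disc. By (3.6), the function $\Theta=1-2s_M/D$ equals $-\bar D/D$ on $\mathbb T$, so it is a finite Blaschke product. On $\mathbb T$, formula (3.5) gives

$$|\Theta'|=2gs_M\sum_j|f_j|^2,\qquad f_k\bar\Theta=\overline{\xi\zeta_kf_k}.$$

Thus $f_x\bar\Theta$ has only negative Fourier frequencies.

Let $P$ be the convolution of $\Theta$ with the Fejér kernel

$$\mathcal F_n(\xi)=\frac1n\Big|\frac{1-\xi^n}{1-\xi}\Big|^2\le\frac4{n|1-\xi|^2}.$$

It is a polynomial of degree less than $n$, so $f_x\bar\Theta P$ has no frequencies $m\ge n$. Consequently,

$$\sum_{m\ge n}|\widehat{f_x}(m)|^2\le\int|f_x-f_x\bar\Theta P|^2=\int|f_x|^2|\Theta-P|^2.$$

Clearly $|\Theta-P|\le2$. Jensen's inequality also gives

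$$|\Theta(\xi)-P(\xi)|^2\le\frac4n\int\frac{|\Theta(\xi)-\Theta(\xi')|^2}{|\xi-\xi'|^2}\,d\xi'=\frac4n|\Theta'(\xi)|.$$

The last equality is the standard formula for the norm of the boundary reproducing kernel of a finite Blaschke product [6]. Now apply (3.7). ∎

### 3.3. Averaging over the sampling period

The function $f_x^J$ has narrow peaks whose positions depend on $\tau$. We show that, on average, higher modes do not favor these peaks.

**Lemma 3.3.** *Let $J<j$, and let $x\in\mathbb C^J$ and $\xi\in\mathbb T$ be independent of $\tau$. Then*

$$\mathbb E\,|f_x^J(\xi\bar\zeta_j)|^2\lesssim\|x\|^2.$$

*Proof.* For complex $\tau$, consider the matrix

$$W(\tau)=\xi\operatorname{diag}\big(e^{i\tau(\nu_l-\nu_j)}\big)_{l\le J}\,V_J.$$

By (3.1), the bound $\|W(\tau)\|\le e^{-\kappa|\operatorname{Im}\tau|}$ holds in one of the half-planes $\pm\operatorname{Im}\tau>0$. In that half-plane put $v=(I-W)^{-1}x$. The function

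$$G(\tau)=\operatorname{Re}\langle(I+W)(I-W)^{-1}x,x\rangle=\|v\|^2-\|Wv\|^2$$

is harmonic and nonnegative.

At a real $\tau$ satisfying (D), we have $W=\xi\bar\zeta_jT_J$. There $G$ extends continuously, and by (3.4) its value is $2gs_J|f_x^J(\xi\bar\zeta_j)|^2$. A nonnegative harmonic function dominates the Poisson integral of its boundary values. The law of $\tau$ is the harmonic measure at $\pm i$, so

$$2gs_J\,\mathbb E|f_x^J(\xi\bar\zeta_j)|^2\le G(\pm i)\le\frac{2\|x\|^2}{1-e^{-\kappa}}.\qquad∎$$

For $x\in\mathbb C^J$, define

$$\chi_J=\min\Big\{1,\sum_{j>J}\frac{b_j^2}{d_j}\Big\},\qquad\mathcal E_J(x)=\int|f_x^J|^2\chi_J+J^{1-a}\|x\|^2.$$

**Lemma 3.4.** *For $J\le M<\infty$ and $x\in\mathbb C^J$,*

$$\int|f_x^M|^2\chi_J+\int|f_x^M-f_x^J|^2\lesssim\mathcal E_J(x),\tag{3.9}$$

$$\|T^nx\|^2\lesssim\|T_J^nx\|^2+\mathcal E_J(x).\tag{3.10}$$

*If $x$ is independent of $\tau$, then*

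$$\mathbb E\,\mathcal E_J(x)\lesssim J^{1-a}\log(2J)\,\|x\|^2.\tag{3.11}$$

*Proof.* On the set $\{\chi_J<1\}$ we have $|D_M-D_J|\le g\chi_J$. Hence, on this set,

$$|f_x^M-f_x^J|\le\frac gs|f_x^J|\chi_J,\qquad\big||f_x^M|^2-|f_x^J|^2\big|\lesssim|f_x^J|^2\chi_J.$$

By (3.7), the integrals of $|f_x^M|^2$ and $|f_x^J|^2$ over all of $\mathbb T$ differ by $O(J^{1-a}\|x\|^2)$. Subtracting the integrals over $\{\chi_J<1\}$, we obtain

$$\int_{\{\chi_J=1\}}|f_x^M|^2\lesssim\mathcal E_J(x).$$

These estimates prove (3.9). Combining (3.9) with (3.7) and letting $M\to\infty$ gives (3.10).

Finally, rotate the variable of integration separately for each $j$:

$$\int|f_x^J|^2\chi_J\le\sum_{j>J}\int|f_x^J(\xi\bar\zeta_j)|^2\min\Big\{1,\frac{b_j^2}{|1-\xi|}\Big\}\,d\xi.$$

By Lemma 3.3, the $j$th term has expectation $O(j^{-a}\log(2j)\|x\|^2)$. Summation gives (3.11). ∎

### 3.4. Analysis near an aliased eigenvalue

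Fix $k\le M<\infty$ and write $f$ for $f^M$. Put

$$r_k=\frac{b_k^2}{4m_k},\qquad\mathcal N_k(\delta)=\{j\le M:\ j\ne k,\ \delta_{jk}\le2\delta\},$$

$$\Phi_k(\xi)=\sum_{j\in\mathcal N_k(d_k(\xi))}|f_j(\xi)|^2,\qquad q_k=\frac{m_k^2}{b_k^2}+\sum_{j\le M,\ j\ne k}\Big(\frac{b_j^2}{\delta_{jk}^2}+\frac{m_k}{\delta_{jk}}\Big).$$

**Lemma 3.5.** *If $d_k(\xi)\le r_k$ and $\mathcal N_k(d_k(\xi))\subset S\subset\{1,\dots,M\}\setminus\{k\}$, then*

$$b_k^2|f_k(\xi)|^2\lesssim1+|f_{b_S}(\xi)|^2.\tag{3.12}$$

*Moreover,*

$$\|T_M^ne_k\|^2\lesssim\frac{q_k}n+\int_{\{d_k\le r_k\}}|f_k|^2\min\Big\{1,\frac{\Phi_k}n\Big\},\qquad\frac1{b_k^2}\int_{\{d_k\le r_k\}}\Phi_k\lesssim q_k.\tag{3.13}$$

*Proof.* If $j\notin\mathcal N_k(d_k)\cup\{k\}$, then $d_j\ge\delta_{jk}/2$. For $d_k\le r_k$, formula (3.5) therefore gives

$$\sum_{j\notin S\cup\{k\}}|b_jf_j|\le\frac{2m_kd_k}{b_k^2}|b_kf_k|\le\frac12|b_kf_k|.$$

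Together with the second bound in (3.8), this proves (3.12).

Next we claim that, on all of $\mathbb T$,

$$\sum_{j\le M}|f_j|^2\lesssim q_k+\Phi_k.\tag{3.14}$$

For $j\notin\mathcal N_k(d_k)\cup\{k\}$, we have $|f_j|^2\lesssim b_j^2/\delta_{jk}^2$. It remains to consider $j=k$. If $d_k>r_k$, then $|f_k|^2\lesssim m_k^2/b_k^2$ by (3.8). If $d_k\le r_k$, take $S=\mathcal N_k(d_k)$. Then $\|b_S\|^2\le2d_km_k\le b_k^2$, so (3.12) and the Cauchy–Schwarz inequality give $|f_k|^2\lesssim b_k^{-2}+\Phi_k$. This proves the claim.

If $d_k>r_k$ and $j\in\mathcal N_k(d_k)$, then $|f_k|^2\lesssim b_k^2/(r_k\delta_{jk})=4m_k/\delta_{jk}$. By (3.7),

$$\int_{\{d_k>r_k\}}|f_k|^2\Phi_k\lesssim q_k.$$

Lemma 3.2 and (3.14) now give the first estimate in (3.13). The second follows from (3.7) and $\#\mathcal N_k(r_k)\le2r_k\sum_{j\le M,\,j\ne k}\delta_{jk}^{-1}$. ∎

### 3.5. Gains with the Riesz basis property

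The following construction solves Luenberger's Sylvester equation [9] explicitly.

**Lemma 3.6.** *Let $\beta>(a+1)/2$. Suppose that, for some $\sigma_1,\sigma_2\in(0,2]$,*

$$\sum_{k<j}\Big(\frac jk\Big)^{2\rho+a}(j^\beta\delta_{jk})^{-\sigma_1}+\sum_{k>j}\Big(\frac jk\Big)^{a}(j^\beta\delta_{jk})^{-\sigma_2}<\infty.\tag{3.15}$$

*Then there is a real gain $F$ such that $T_F$ is similar to a diagonal contraction and (2.1) holds with $\eta=\rho/\beta$.*

*Proof.* For small $\varepsilon>0$, put

$$w_j=\varepsilon\lceil j/2\rceil^{-\beta},\qquad\lambda_j=(1-w_j)\zeta_j,\qquad\varphi_j=\frac{w_j\zeta_j}{b_j},\qquad R_{jk}=\frac{\varphi_jb_k}{\zeta_k-\lambda_j}.$$

Then $\varphi\in\ell^2$ and $R_{jj}=1$. We have $|\zeta_k-\lambda_j|\ge w_j$, and hence also $|\zeta_k-\lambda_j|\ge\delta_{jk}/2$. For $j\ne k$ and $\sigma\in(0,2]$, it follows that

$$|R_{jk}|^2\le\frac{b_k^2}{b_j^2}\Big(\frac{2w_j}{\delta_{jk}}\Big)^\sigma.$$

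By (3.15), the operator $R-I$ is Hilbert–Schmidt for both norms $\|\cdot\|$ and $\|\cdot\|_\rho$, and it tends to zero with $\varepsilon$. Fix $\varepsilon$ so that $R$ is invertible on $\ell^2$.

With $\Lambda=\operatorname{diag}(\lambda_j)$, we have $RU-\Lambda R=\varphi b^*$. Thus the gain $F=\|C\|^{-1}U^{-1}R^{-1}\varphi$ gives $T_F=R^{-1}\Lambda R$, and

$$\|T_F^nx\|\lesssim\sup_j\big(j^{-\rho}e^{-nw_j}\big)\|Rx\|_\rho\lesssim(1+n)^{-\rho/\beta}\|x\|_\rho.$$

Exchanging the indices $2j-1$ and $2j$ conjugates the entries of $U$, $R$ and $\varphi$. Hence $F$ is real in the original coordinates. ∎

## 4. Proofs of the main results

### 4.1. The decay estimate in Theorem 2.1

Set

$$\bar a=\max\{a,2\},\qquad\mu=\min\Big\{\frac{a-1}a,\frac a{a+2}\Big\}.$$

The first entry gives the minimum when $a\le2$, and the second when $a\ge2$. Since $T$ is a contraction, it suffices to consider $n$ equal to a power of two. Put $N=\lfloor n^{1/(a+2)}\rfloor$ and $M=\lceil n^{1/a}\rceil$. We shall prove that, almost surely,

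$$\sum_{k\le N}k^{-\bar a}\|T^ne_k\|^2\le n^{-\mu+o(1)}.\tag{4.1}$$

We use (3.10) with $J=M$ and estimate the terms in (3.13).

*Step 1: the terms $q_k$.* In the following sums, $k\le N$, $j\le M$ and $j\ne k$. We have

$$\sum_kk^{-\bar a}q_k\lesssim\Big(\sum_km_k\Big)^2+M\sum_{j,k}\frac1{(jk\delta_{jk})^2}+M\max_k\frac{m_k}k\sum_{j,k}\frac1{jk\delta_{jk}}.$$

By (D) and (3.3), the right-hand side is at most $(N^2+M)n^{o(1)}$. Therefore

$$\frac1n\sum_{k\le N}k^{-\bar a}q_k\le n^{-\mu+o(1)}.\tag{4.2}$$

*Step 2: splitting the arc $\{d_k\le r_k\}$.* Fix $\epsilon>0$. For $k\le N$ and $\delta>0$, write

$$u=k\delta,\qquad L=n^{-\epsilon}/u.$$

By (3.3), for all large $n$ we have $\delta_{jk}>2n^{-\epsilon}/(jk)$ for all distinct $j,k\le M$. Every index in $\mathcal N_k(\delta)$ then exceeds $L$.

First consider the part of the arc where $d_k\le\delta_0:=1/(kN)$. Apply (3.12) with $S=\mathcal N_k(\delta_0)$. The integrand in (3.13) is at most a constant times $b_k^{-2}(\Phi_k/n+|f_{b_S}|^2)$. By (3.7), the integral of the second term is at most a constant times

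$$Y_k=b_k^{-2}\sum_{j\in\mathcal N_k(\delta_0),\ j>n^{-\epsilon}N}b_j^2.$$

Cover the rest of the arc by the $O(\log n)$ disjoint sets

$$I_\delta=\{\delta/2<d_k\le\min(\delta,r_k)\},\qquad\delta=2^i\delta_0\le b_k^2,\quad i\ge1.$$

For these values of $\delta$, we have $1/N\le u\lesssim1$. On $I_\delta$ we separate the modes at the index

$$J=\lceil ku^\theta n^{1/a}\rceil,\qquad\theta=2/\bar a.$$

The number inside the ceiling is at least one. Write $\Phi_k=\Phi'+\Phi''$, where $\Phi'$ contains the indices $j\le J$. By (3.7) and (3.8),

$$\frac1n\int_{I_\delta}|f_k|^2\Phi'\lesssim\frac{b_k^2}{n\delta^2}\,\#\{j\in\mathcal N_k(\delta):j\le J\}.$$

If $J\ge M$, then $\Phi''=0$. Otherwise, we use $1/n\lesssim b_j^2$ for $j\le M$. It gives $|f_j|^2/n\lesssim(b_j^2/d_j)^2$, and hence $\min\{1,\Phi''/n\}\lesssim\chi_J$. Apply (3.12) with $S=S'\cup S''$, where

$$S'=\{j\ne k:\ L<j\le\min(J,M)\},\qquad S''=\{j\in\mathcal N_k(\delta):j>J\}.$$

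On $I_\delta$ we obtain

$$|f_k|^2\min\Big\{1,\frac{\Phi''}n\Big\}\lesssim b_k^{-2}\Big(\frac{\Phi_k}n+|f_{b_{S'}}|^2\chi_J+|f_{b_{S''}}|^2\Big).$$

The last two terms are integrated by (3.9) and (3.7). The terms $b_k^{-2}\Phi_k/n$, integrated over the whole arc, contribute $O(q_k/n)$ by (3.13). Altogether,

$$\|T^ne_k\|^2\lesssim\frac{q_k}n+\mathcal E_M(e_k)+Y_k+\sum_\delta Y_{k,\delta},\tag{4.3}$$

where

$$Y_{k,\delta}=\frac{b_k^2}{n\delta^2}\,\#\{j\in\mathcal N_k(\delta):j\le J\}+\frac{\mathcal E_J(b_{S'})+\|b_{S''}\|^2}{b_k^2}.$$

*Step 3: expectations.* The set $S'$ does not depend on $\tau$, and $\|b_{S'}\|^2\lesssim L^{1-a}$. Thus (3.2) and (3.11) give

$$\mathbb EY_{k,\delta}\lesssim\frac{k^{1-a}J}{nu}+n^{a\epsilon}k^a(u^{a-1}+u)J^{1-a}.$$

Insert the value of $J$ and use the identity $\min(a-1,1)-\theta(a-1)=\theta-1$. This yields

$$\mathbb EY_{k,\delta}\lesssim k\,u^{\theta-1}n^{1/a-1+a\epsilon}\le k\,N^{1-\theta}n^{1/a-1+a\epsilon}\le k\,n^{-\mu+a\epsilon}.$$

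In the same way,

$$\mathbb EY_k\lesssim k^{a-1}N^{-a}n^{a\epsilon}\lesssim k^{a-1}n^{-\mu+a\epsilon},\qquad\mathbb E\,\mathcal E_M(e_k)\lesssim n^{-\mu+a\epsilon}.$$

Multiply the last three terms of (4.3) by $k^{-\bar a}$ and sum over $k\le N$. The result has expectation $O(n^{-\mu+a\epsilon}\log^2n)$. By Markov's inequality and the Borel–Cantelli lemma, it is almost surely at most $n^{-\mu+2a\epsilon}$ for all large powers of two. Letting $\epsilon\to0$ along a sequence and using (4.2), we obtain (4.1).

The exceptional null set can be chosen independently of $g$. Indeed, on $\mathbb T$ we have $s\le\operatorname{Re}D_J\le1$, while $g^{-1}\operatorname{Im}D_J$ does not depend on $g$. Hence the quantities $\mathcal E_J$ are uniformly comparable to their values at $g=1$.

*Step 4: conclusion.* Split $x$ at the index $N$. By (4.1) and the Cauchy–Schwarz inequality,

$$\|T^nx\|\lesssim\Big(N^{\max(\bar a/2-\rho,\,0)}\,n^{-\mu/2+o(1)}+N^{-\rho}\Big)\|x\|_\rho.$$

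If $\rho<\bar a/2$, then $a>2$ and $n^{-\mu/2}\asymp N^{-a/2}$, so the first term is $N^{-\rho}n^{o(1)}$. In all cases, the decay exponent is at least $\min\{\mu/2,\rho/(a+2)\}=\eta_{\rm col}$. ∎

### 4.2. Sharpness in Theorem 2.1

Suppose that (D) holds and that $T$ satisfies (2.1). Since $\eta_{\rm col}<1/2$, we may assume $\eta<1/2$. Here $f_k$ and $D$ refer to $M=\infty$. By (3.4),

$$\sum_{m\ge n}|\widehat{f_k}(m)|^2\lesssim k^{2\rho}(1+n)^{-2\eta}.\tag{4.4}$$

*The bound $\eta\le(a-1)/(2a)$.* The function $G=1/D=(1-z\zeta_1)f_1/b_1$ satisfies the same tail estimate as $f_1$. Integrate $\operatorname{Re}G=|G|^2\operatorname{Re}D$ over the circle of radius $r=1-h$. By (3.6) and $G(0)=1$,

$$1=s\sum_mr^{2m}|\widehat G(m)|^2+\mathcal I(r),\qquad\mathcal I(r)=\frac g2\int|G(r\xi)|^2\sum_j\frac{(1-r^2)b_j^2}{|1-r\xi\zeta_j|^2}\,d\xi.$$

The last sum is the Poisson integral of a singular measure, so it tends to zero almost everywhere as $r\to1$. The integrand is uniformly bounded, because $\operatorname{Re}G\le1/s$. Thus $\mathcal I(r)\to0$, and consequently

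$$\mathcal I(r)=s\sum_m(1-r^{2m})|\widehat G(m)|^2\lesssim h^{2\eta}.$$

Take $h=J^{-a}$ and $J<j\le2J$. On the arc $\{d_j\le h\}$, we have $h\le|1-r\xi\zeta_j|\le2h$, and $|1-r\xi\zeta_l|\ge\delta_{jl}/3$ for $l\ne j$. Hence $|D(r\xi)|\lesssim m_j$ there. Integrating the $j$th term over this arc gives

$$\mathcal I(r)\gtrsim\sum_{J<j\le2J}\frac{b_j^2}{m_j^2}\ge J^{1-a-o(1)}.$$

The last step holds because, by (3.3), at least half of these $m_j$ are at most $J^{o(1)}$. Thus $2a\eta\le a-1$. For $a\le2$, this proves $\eta\le\eta_{\rm col}$.

*The other two bounds.* Now let $a>2$, and assume (R). Let $j\to\infty$ along the sequence in (R), and put

$$\delta=\delta_{1j},\qquad h=b_j^2\delta^2=j^{-a-2+o(1)}.$$

Write $\zeta_1\bar\zeta_j=e^{it}$ with $|t|/\delta\to1$. Consider the points

$$z_\lambda=(1-h)\,\bar\zeta_j\exp(-i\lambda t\,b_j^2/b_1^2),\qquad\tfrac12\le\lambda\le2.$$

They satisfy $|1-z_\lambda\zeta_j|\asymp b_j^2\delta$ and $|1-z_\lambda\zeta_1|\asymp\delta$. We show that $|D|\lesssim1$ at one of them.

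Call an index $l\ne j$ *close* if $\delta_{lj}\le2\max_\lambda|1-z_\lambda\zeta_j|$. For small $\epsilon$, condition (D) gives

$$\sum_{l\text{ close}}b_l^2\lesssim\Big(\sum_{l\text{ close}}l^{-1-\epsilon}\Big)^{a/(1+\epsilon)}\lesssim\big(j^{1+\epsilon}b_j^2\delta\big)^{a/(1+\epsilon)}.$$

Since $a^2>a+2$, this is $o(h)$ when $\epsilon$ is small enough. The close indices therefore contribute $o(1)$ to the sums in (3.5) and (3.6). Every other index $l\ne j$ satisfies $|1-z_\lambda\zeta_l|\ge\delta_{lj}/2$.

By (D) and $a>2$, we have $\sum_{l\ne j}b_l^2\delta_{lj}^{-2}\le j^{2+o(1)}$. Formula (3.6) then gives $\operatorname{Re}D(z_\lambda)\lesssim1$.

For the imaginary part, we use

$$\sum_{l\ne1,j}\frac{b_l^2}{\delta_{lj}}\lesssim j^{1/2}=o(1/\delta).$$

Indeed, for $1<l\le\sqrt j$, estimate (3.3) implies $\delta_{lj}\ge\delta_{1l}/2$, so these indices contribute at most $2m_1$. By (D), the indices $l>\sqrt j$ contribute $O(j^{1+\epsilon-(a-1-\epsilon)/2})$. Only the terms $l=1$ and $l=j$ remain, and they give

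$$\operatorname{Im}D(z_\lambda)=\frac{gb_1^2}t\Big(1-\frac1\lambda+o(1)\Big).$$

This expression changes sign. At a point $z$ where it vanishes, $|D(z)|\lesssim1$. By (3.5),

$$|f_1(z)|\gtrsim|b_j|h^{-1/2},\qquad|f_j(z)|\gtrsim h^{-1/2}.$$

On the other hand, (4.4) and the Cauchy–Schwarz inequality on dyadic blocks of coefficients give $|f_k(z)|\lesssim k^\rho h^{\eta-1/2}$. Hence $h^\eta\gtrsim\max\{|b_j|,j^{-\rho}\}$. It follows that $(a+2)\eta\le\min\{a/2,\rho\}$, which completes the proof of Theorem 2.1. ∎

### 4.3. Proof of Theorem 2.2

For part 1, assume (D) and take any $\beta>\rho+1+a/2$. Choose $\sigma_1=2$ and

$$\max\Big\{1,\frac a{\beta-1}\Big\}<\sigma_2<\min\{a,2\}.$$

This is possible because $\beta-1>\max\{1,a/2\}$. For some $\epsilon>0$, the terms of the $i$th sum in (3.15) are bounded by $((jk)^{1+\epsilon}\delta_{jk})^{-\sigma_i}$. Both sums converge by (D). Lemma 3.6 gives the exponent $\rho/\beta$, which can be made arbitrarily close to $\eta_{\rm opt}$.

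For part 2, suppose that (2.2) holds. We may assume $0<\eta<1$. Write $\Psi(n,m)=T_{F_{n-1}}\cdots T_{F_m}$. For $k<j$, the vector $v=e_j-(b_j/b_k)e_k$ satisfies $Cv=0$, $\|v\|\ge1$ and $\|v\|_\rho\lesssim j^\rho$. For every gain,

$$T_Fv=Uv=\zeta_jv+(\zeta_j-\zeta_k)\frac{b_j}{b_k}e_k.$$

Iteration gives

$$\Psi(n,0)v-\zeta_j^nv=(\zeta_j-\zeta_k)\frac{b_j}{b_k}\sum_{m=1}^n\zeta_j^{m-1}\Psi(n,m)e_k.$$

Choose $n\asymp j^{\rho/\eta}$ so that $\|\Psi(n,0)v\|\le1/2$. The sum on the right has norm $O(k^\rho n^{1-\eta})$. Consequently,

$$\delta_{jk}\gtrsim k^{-\rho-a/2}\,j^{\,a/2-\rho(1-\eta)/\eta}.\tag{4.5}$$

Take $k=1$ and use (R). We obtain $\rho(1-\eta)/\eta\ge1+a/2$, that is, $\eta\le\eta_{\rm opt}$. ∎

### 4.4. Proof of Proposition 2.3

We claim that some gain has a positive decay exponent if and only if there is $\ell\in\mathbb N$ such that

$$\delta_{jk}\ge(jk)^{-\ell}\quad\text{for all }j\ne k.\tag{4.6}$$

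Necessity follows from (4.5), whose proof used no condition on $\tau$. For sufficiency, apply Lemma 3.6 with $\sigma_1=\sigma_2<\min\{2,(a-1)/\ell\}$ and $\beta$ large.

For each $\ell$, condition (4.6) defines a closed set, so the exceptional periods form a $G_\delta$ set. This set contains the dense countable set of periods at which some $\delta_{jk}$ vanishes.

At any other exceptional period, (4.6) fails for infinitely many pairs, whatever $\ell$ is. In a bounded interval, the periods with $\delta_{jk}<(jk)^{-\ell}$ are covered by $O((jk)^p)$ intervals of length $O((jk)^{-\ell})$. The Hausdorff dimension is therefore at most $(p+1)/\ell$ for every $\ell$. ∎

## 5. An illustrative example

Consider the hinged beam $w_{tt}+w_{xxxx}=0$ on $(0,\pi)$, with output

$$y(t)=\int_0^\pi\varsigma(x)\,w_t(x,t)\,dx.$$

Let $w_j$ be the coefficients of $w$ in the orthonormal sine basis. The variables $\phi_j=\dot w_j$ and $\psi_j=-j^2w_j$ bring the system to the form of Section 2. Here $\omega_j=j^2$, so (A1) and (A3) hold with $p=2$.

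The weight $\varsigma=1-x/\pi$ gives $c_j$ proportional to $1/j$, which is the example of [14]. The smoother weight $\varsigma=x(\pi-x)(2\pi-x)$ gives $c_j$ proportional to $j^{-3}$. The table compares the continuous-time exponents that follow from [14] with the exact exponents for almost every sampling period.

| Coefficients | Initial error | Continuous, collocated | Sampled, collocated | Sampled, supremum over gains |
|---|---|---|---|---|
| $j^{-1}$ | $D(A)$ | $1$ | $1/4$ | $1/2$ |
| $j^{-1}$ | $D(A^2)$ | $2$ | $1/4$ | $2/3$ |
| $j^{-3}$ | $D(A)$ | $1/3$ | $1/4$ | $1/3$ |
| $j^{-3}$ | $D(A^2)$ | $2/3$ | $3/8$ | $1/2$ |

For the first sensor and almost every period, no gain recovers the continuous-time rate. With the collocated gain, smoother initial errors do not help either. The first part of Section 4.2 shows that the exponent $1/4$ cannot be improved even for initial errors confined to the lowest mode.

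## Appendix

*Proof of Lemma 3.1.* Put $X_{jk}=(jk)^{-1-\epsilon}/\delta_{jk}$. By (3.2),

$$\mathbb E\min\{1,X_{jk}\}\lesssim(jk)^{-1-\epsilon}\log(2jk).$$

Hence $\sum\min\{1,X_{jk}\}$ converges almost surely, and then so does $\sum X_{jk}$. Taking a sequence $\epsilon\to0$ proves (D).

Now assume (A3). For a suitable real $\beta_0$,

$$A_j:=\omega_j-\omega_1=\vartheta^p(j+\beta_0)^p\big(1+O(j^{-2})\big).$$

When $p=1$, the constant $\omega_1$ is absorbed into $\beta_0$. When $p\ge2$, it is absorbed into the error term.

Fix $\epsilon\in(0,1)$. Let $J$ be a large power of two, put $Q=\lfloor J^{1-\epsilon}\rfloor$, and consider

$$\Sigma=\sum_{J<j\le2J}\mathcal F_Q(e^{i\tau A_j})=J+2\operatorname{Re}\sum_{J<j\le2J}\sum_{m=1}^Q\Big(1-\frac mQ\Big)e^{i\tau mA_j}.$$

Grouping the numbers $mA_j$ into unit intervals, we find

$$\mathbb E|\Sigma-J|^2\lesssim\sum_{j,l,m,m'}e^{-|mA_j-m'A_l|}\lesssim E,$$

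where $E$ is the number of quadruples with $|mA_j-m'A_l|\le1$. We bound $E$ by a spacing argument of the kind used in [5].

Restrict $m$ to a dyadic range $m\asymp Q'\le Q$. Then $m'\asymp Q'$ and

$$\Big|\log\frac m{m'}-p\log\frac{l+\beta_0}{j+\beta_0}\Big|\lesssim\Delta:=\frac1{Q'J}.$$

Partition the line into intervals of length $\Delta$ and apply the Cauchy–Schwarz inequality. The number of these quadruples is $O(\sqrt{E_1E_2})$, where $E_1$ and $E_2$ count the solutions of

$$|m_1m_2-m_3m_4|\lesssim1,\qquad m_i\asymp Q',$$

and

$$|(j_1+\beta_0)(j_2+\beta_0)-(j_3+\beta_0)(j_4+\beta_0)|\lesssim J/Q',\qquad J<j_i\le2J,$$

respectively. The divisor bound gives $E_1\le Q'^2J^{o(1)}$.

To estimate $E_2$, put $v=j_1+j_2-j_3-j_4$. The expression inside the modulus equals

$$(j_1-j_4)(j_2-j_4)+v(j_4+\beta_0).$$

For each of the $O(J^2)$ pairs $(v,j_4)$, the integer $(j_1-j_4)(j_2-j_4)$ has $O(J/Q')$ possible values. Each nonzero value has at most $J^{o(1)}$ factorizations. The value zero forces $|v|\lesssim1$ and accounts for $O(J^2)$ quadruples in total. Thus $E_2\le J^{3+o(1)}/Q'$. Summing over the dyadic ranges gives

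$$E\le J^{3/2+o(1)}Q^{1/2}\le J^{2-\epsilon/2+o(1)}.$$

By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $\Sigma\ge J/2$ for all large $J$. Let $\delta_*$ be the least of the numbers $\delta_{1,2j-1}=|1-e^{i\tau A_j}|$ with $J<j\le2J$. The bound on the Fejér kernel and (D) give

$$\frac J2\le\Sigma\le\frac4{Q\delta_*}\sum_{J<j\le2J}\frac1{\delta_{1,2j-1}}\lesssim\frac{J^{1+\epsilon}}{Q\delta_*}.$$

Hence $\delta_*\lesssim J^{-1+2\epsilon}$. Letting $\epsilon\to0$ along a sequence and using the lower bound in (3.3), we obtain (R). ∎
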